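\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathbb{I}}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\ovl}{\lvert\langle u\vert v\rangle\rvert^2}

\begin{document}

\title{Optimal Min-Entropy Estimation from Markov and Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-entropy measures how hard it is to guess the output of a source.
Wang recently determined the number of samples needed to estimate it with additive error $\varepsilon$ and failure probability $\delta$ in dimension $d$: $\Theta(d\log(d/\delta)/\varepsilon^2)$ for distributions and $\Theta((d^2+d\log(1/\delta))/\varepsilon^2)$ for quantum states.
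The quantum proof relies on Schur--Weyl duality, on mean and concentration bounds for longest nondecreasing subsequences, and on an imported indistinguishability lemma.
We give a self-contained proof of both results that needs none of these.
Our quantum estimator takes the ratio of two measured soft maxima.
Its analysis consists of completing a square, shrinking a simplex by half, and applying Markov's inequality.
Both lower bounds follow from one use of the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

A distribution $p$ on $[d]=\{1,\dots,d\}$ has min-entropy
\[
\mathrm{H}_\infty(p)=-\log p_\star,\qquad p_\star=\max_{i\in[d]}p_i,
\]
where logarithms are natural.
This quantity governs randomness extraction, and estimating it is part of the validation of cryptographic entropy sources \cite{TBK+18}.
Adibi and Krysta \cite{AK26} showed that $O(d\log(d/\delta)/\varepsilon^2)$ samples suffice and that $\Omega(d\log d)$ are necessary for constant $\varepsilon$ and $\delta$.
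Wang \cite{Wan26a} then made the lower bound tight in all three parameters.

Call an estimator \emph{$(\varepsilon,\delta)$-accurate} on an input if, with probability at least $1-\delta$, its output is within $\varepsilon$ of the min-entropy of that input.

\begin{theorem}[Classical case, {\cite[Theorem 1.1]{Wan26a}}]\label{thm:classical}
For an estimator to be $(\varepsilon,\delta)$-accurate on all distributions on $[d]$, the necessary and sufficient number of samples is
\[
\Theta\!\left(\frac{d\log(d/\delta)}{\varepsilon^2}\right).
\]
\end{theorem}

A quantum state $\rho$ on $\mathbb{C}^d$ with eigenvalues $p_1\ge\dots\ge p_d$ has min-entropy
\[
\mathrm{S}_\infty(\rho)=-\log p_1.
\]
For constant $\delta$, an upper bound of $O(d^2/\varepsilon^2)$ copies follows from the work of O'Donnell and Wright \cite{OW17}.
The matching lower bound and the optimal dependence on $\delta$ are again due to Wang.

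\begin{theorem}[Quantum case, {\cite[Theorem 1.2]{Wan26a}}]\label{thm:quantum}
For an estimator to be $(\varepsilon,\delta)$-accurate on all quantum states on $\mathbb{C}^d$, the necessary and sufficient number of copies is
\[
\Theta\!\left(\frac{d^2+d\log(1/\delta)}{\varepsilon^2}\right).
\]
\end{theorem}

Most of the work in Wang's proof of Theorem~\ref{thm:quantum} is done by the results it cites.
The estimator is the first row of the Young diagram obtained by weak Schur sampling.
Schur--Weyl duality, the RSK correspondence and Greene's theorem \cite{Gre74} identify its law with that of the length of a longest nondecreasing subsequence in a random word.
The mean of this length is bounded by \cite[Lemma 5.1]{OW16}, and its tails by the concentration inequality of \cite{BLM00}.
The lower bound invokes \cite[Lemma 3.2]{Wan26b}.

In this paper, we prove both theorems from first principles.
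The new part is the quantum upper bound.
Let $N_v$ be the observable that counts the copies found in the direction $v$.
We would like to know the largest count, but the $N_v$ do not commute.
We therefore measure the single observable $\E_v[e^{tN_v}]$, where $v$ is Haar-random.
Markov's inequality, applied to the outcome and to its reciprocal, controls both tails.
Doing this on $n$ copies and on $2n$ copies and dividing the outcomes isolates the top eigenvalue.

Our constants are larger than those in \cite{Wan26a}, and we do not address gate complexity.
The classical arguments are condensed versions of the known ones.
We arrange the classical lower bound so that the quantum one takes only a few more lines.

\begin{remark}[Range of parameters]
Throughout, $d\ge2$ and $\varepsilon,\delta\in(0,1)$.
The upper bounds hold on this entire range.
The lower bounds need restrictions, which are implicit in \cite{Wan26a}.
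We prove them whenever $2\varepsilon<\log d$ and $\delta$ is at most a fixed constant below $1/2$, which covers every case reached by the proofs there.
Neither restriction can simply be dropped.
If $2\varepsilon\ge\log d$, the constant output $\frac12\log d$ is accurate.
If $\delta=1/2$ and $4\varepsilon\ge\log d$, so is a coin flip between $\frac14\log d$ and $\frac34\log d$.
\end{remark}

\begin{remark}[Related techniques]
The hard instances are those of \cite{AK26,Wan26a,Wan26b}.
We analyze them by the second-moment method of Ingster and Suslina \cite{IS03}, whose quantum form is due to O'Donnell and Wadhwa \cite{OWa25}.

The ingredients of our quantum estimator also have precedents.
Averaging exponential statistics is the method of mixtures \cite{Rob70}, and averaging noncommuting tests into one operator underlies the quantum OR lemma \cite{HLM17}.
Inequality~\eqref{eq:square} is a case of the operator Schwarz inequality \cite{LR74}.
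Shrinking a simplex toward an optimal point is the device used by Blum and Kalai for universal portfolios \cite{BK99}; see \cite{KV06} for a related estimate on Gibbs measures.

For tomography, a proof without Schur polynomials is available through the random purification channel \cite{PSTW25,LT26}.
The analysis of that channel in \cite{LT26} still uses the commutant form of Schur--Weyl duality.
We use neither the channel nor the duality.
\end{remark}

\section{Classical Min-Entropy Estimation}

\subsection{Upper Bounds}

Draw $m$ samples from $p$ and let $N_i$ be the number equal to $i$.
As in \cite{AK26,Wan26a}, the estimator is
\[
\widehat H=-\log\hat p,\qquad \hat p=\max_{i\in[d]}\frac{N_i}{m}.
\]

\begin{theorem}\label{thm:cupper}
The estimator $\widehat H$ is $(\varepsilon,\delta)$-accurate on every distribution on $[d]$ when
\[
m=\left\lceil\frac{16d}{\varepsilon^2}\log\frac{d+1}{\delta}\right\rceil.
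\]
\end{theorem}

Two scalar facts serve both upper bounds.
First, $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, so it is enough to estimate the largest probability or eigenvalue with relative error $\varepsilon/2$.
Second, $e^s-1\le s+s^2$ for $|s|\le1$, so
\begin{equation}\label{eq:mgf}
\bigl(1+x(e^s-1)\bigr)^k\le e^{kx(s+s^2)}
\qquad(0\le x\le1,\ |s|\le1,\ k\ge1).
\end{equation}
The left side is the moment generating function of $\mathrm{Bin}(k,x)$.

\begin{proof}[Proof of Theorem~\ref{thm:cupper}]
Put $t=\varepsilon/4$ and let $i_\star$ be a most likely symbol.
By \eqref{eq:mgf},
\[
\E[e^{tm\hat p}]\le\sum_{i=1}^d\E[e^{tN_i}]\le d\,e^{mp_\star(t+t^2)},
\qquad
\E[e^{-tm\hat p}]\le\E[e^{-tN_{i_\star}}]\le e^{mp_\star(-t+t^2)}.
\]
Markov's inequality and $p_\star\ge1/d$ give
$\Pr[\,|\hat p-p_\star|>2tp_\star]\le(d+1)e^{-t^2mp_\star}\le\delta$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:clower}
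Let $2\varepsilon<\log d$ and $\delta<1/2$.
If an estimator with $m$ samples is $(\varepsilon,\delta)$-accurate on every distribution on $[d]$, then
\[
m\ge\frac{(1-2\delta)^2}{400}\cdot\frac{(d-1)\log(d/\delta)}{\varepsilon^2}.
\]
\end{theorem}

We state the main step for quantum states, so that Section~\ref{sec:qlower} can reuse it.
The classical setting is a special case: a distribution is a diagonal state, and a classical estimator, randomized or not, is a measurement with diagonal operators.

For a unit vector $v\in\mathbb{C}^d$, define the state
\begin{equation}\label{eq:spike}
\rho_v=(1-\gamma)\frac{\I}{d}+\gamma\proj{v},
\qquad
\gamma=\frac{\min\{d,e^{3\varepsilon}\}-1}{d-1}\le\frac{20\varepsilon}{d-1}.
\end{equation}
Here $0<\gamma\le1$, and the last inequality holds because $e^{3\varepsilon}-1\le(e^3-1)\varepsilon$ by convexity.
Write $c=(1-2\delta)^2$.

\begin{proposition}\label{prop:overlap}
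Let $2\varepsilon<\log d$ and $\delta<1/2$, and let $u,v$ be independent unit vectors with a common law $\mu$.
If an estimator with $m$ copies is $(\varepsilon,\delta)$-accurate on $\I/d$ and on $\rho_v$ for every $v$ in the support of $\mu$, then
\[
\E_{u,v}\left[e^{m\gamma^2(d-1)\ovl}\right]\ge1+\frac{c}{\delta}.
\]
\end{proposition}

\begin{proof}
Let $D=d^m$ and $\sigma=\E_v[\rho_v^{\otimes m}]$.
Let $0\preceq T\preceq\I$ be the measurement operator of the event that the output is less than $\log d-\varepsilon$.
The min-entropy of $\I/d$ is $\log d$, and that of $\rho_v$ is smaller by $\min\{\log d,3\varepsilon\}>2\varepsilon$.
Hence $\tr(T)/D\le\delta$ and $\tr(T\sigma)\ge1-\delta$.
By Cauchy--Schwarz and $T^2\preceq T$,
\[
c\le\bigl(\tr[T(\sigma-\I/D)]\bigr)^2
\le\tr(T^2)\,\tr[(\sigma-\I/D)^2]
\le\delta\bigl(D\tr(\sigma^2)-1\bigr).
\]
It remains to observe that $D\tr(\sigma^2)=\E_{u,v}[(d\tr(\rho_u\rho_v))^m]$ and
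\[
0\le d\tr(\rho_u\rho_v)=1+\gamma^2\bigl(d\ovl-1\bigr)\le e^{\gamma^2(d-1)\ovl}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clower}]
Take $\mu$ uniform on the standard basis, so that every $\rho_v$ is diagonal.
The overlap $\ovl$ is $1$ with probability $1/d$ and is $0$ otherwise.
Proposition~\ref{prop:overlap} then reads $(e^{m\gamma^2(d-1)}-1)/d\ge c/\delta$.
Since $0<c\le1$ and the logarithm is concave,
\[
m\gamma^2(d-1)\ge\log(1+cd/\delta)\ge c\log(1+d/\delta).
\]
Now insert the bound on $\gamma$ from \eqref{eq:spike}.
\end{proof}

Theorems~\ref{thm:cupper} and~\ref{thm:clower} together give Theorem~\ref{thm:classical}.

\section{Quantum Min-Entropy Estimation}

\subsection{Upper Bounds}

From now on, $v$ is a Haar-random unit vector in $\mathbb{C}^d$.
We use one standard fact about it: in any orthonormal basis, $q=(|v_1|^2,\dots,|v_d|^2)$ is uniform on the $(d-1)$-dimensional probability simplex $\Delta$.
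(Indeed, $v$ is a normalized complex Gaussian vector.
The squared moduli of the Gaussian coordinates are independent exponentials, and their joint density depends only on their sum.)

Put $t=\varepsilon/8$.
On $k$ copies, consider the positive definite observable
\[
M_k=\E_v\left[\bigl(e^{t\proj{v}}\bigr)^{\otimes k}\right],
\]
which does not depend on the unknown state $\rho$.
Let $Y_k>0$ be the eigenvalue observed when $M_k$ is measured on $\rho^{\otimes k}$.
Thus $\E[f(Y_k)]=\tr(\rho^{\otimes k}f(M_k))$ for every function $f$.
Given $3n$ copies, measure $M_n$ on the first $n$ and $M_{2n}$ on the rest, and output
\[
\widehat S=-\log\hat p,\qquad \hat p=\frac{1}{tn}\log\frac{Y_{2n}}{Y_n}.
\]
If $\hat p\le0$, output $0$ instead.

\begin{theorem}\label{thm:qupper}
The estimator $\widehat S$ is $(\varepsilon,\delta)$-accurate on every state on $\mathbb{C}^d$ when
\[
n=\left\lceil\frac{64d}{\varepsilon^2}\left(d+2\log\frac4\delta\right)\right\rceil.
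\]
\end{theorem}

We compare $Y_k$ with the number
\[
Z_k=\E_v[e^{tkx_v}],\qquad x_v=\langle v|\rho|v\rangle\in[0,p_1].
\]
The first proposition below says that $Y_k$ tracks $Z_k$.
The second says that $Z_{2n}/Z_n$ reveals $p_1$.

\begin{proposition}\label{prop:moments}
Both $\E[Y_k/Z_k]$ and $\E[Z_k/Y_k]$ are at most $e^{t^2kp_1}$.
\end{proposition}

\begin{proof}
Write $A_v=(e^{t\proj{v}})^{\otimes k}$ and $M=M_k=\E_v[A_v]$.
By \eqref{eq:mgf},
\begin{equation}\label{eq:Av}
\tr(\rho^{\otimes k}A_v^{\pm1})
=\bigl(1+x_v(e^{\pm t}-1)\bigr)^k
\le e^{\pm tkx_v}\,e^{t^2kp_1}.
\end{equation}
Averaging over $v$ with the plus sign gives the first claim.

For the second, let $w_v=e^{tkx_v}/Z_k$, so that $\E_v[w_v]=1$.
Since $A_v\succ0$ and $w_vA_v^{-1}-M^{-1}$ is Hermitian,
\begin{equation}\label{eq:square}
\begin{aligned}
0&\preceq\E_v\left[(w_vA_v^{-1}-M^{-1})\,A_v\,(w_vA_v^{-1}-M^{-1})\right]\\
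&=\E_v[w_v^2A_v^{-1}]-2M^{-1}+M^{-1}MM^{-1}
=\E_v[w_v^2A_v^{-1}]-M^{-1}.
\end{aligned}
\end{equation}
Take the trace against $\rho^{\otimes k}$ and use \eqref{eq:Av} with the minus sign:
\[
\E[1/Y_k]=\tr(\rho^{\otimes k}M^{-1})
\le e^{t^2kp_1}\E_v[w_v^2e^{-tkx_v}]
=\frac{e^{t^2kp_1}}{Z_k}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:doubling}
For every $n\ge1$, we have $2^{1-d}e^{tnp_1}\le Z_{2n}/Z_n\le e^{tnp_1}$.
\end{proposition}

\begin{proof}
The upper bound holds because $x_v\le p_1$.
For the lower bound, work in an eigenbasis of $\rho$, where $x_v=p\cdot q$ with $p=(p_1,\dots,p_d)$.
Let $\mathbf{e}_1=(1,0,\dots,0)$.
The map $q\mapsto(\mathbf{e}_1+q)/2$ sends $\Delta$ into itself and multiplies volumes by $2^{1-d}$.
Restricting the integral to its image, with $\mathrm{d}q$ the uniform probability measure on $\Delta$, gives
\[
Z_{2n}=\int_\Delta e^{2tn\,p\cdot q}\,\mathrm{d}q
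\ge2^{1-d}\int_\Delta e^{tn\,p\cdot(\mathbf{e}_1+q)}\,\mathrm{d}q
=2^{1-d}e^{tnp_1}Z_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qupper}]
Let $L=\log(4/\delta)$.
By Proposition~\ref{prop:moments} and four uses of Markov's inequality, with probability at least $1-4e^{-L}=1-\delta$,
\[
|\log Y_k-\log Z_k|\le t^2kp_1+L\qquad\text{for both }k=n\text{ and }k=2n.
\]
On this event, Proposition~\ref{prop:doubling} gives
\[
tn\,|\hat p-p_1|
=\left|\log\frac{Y_{2n}}{Y_n}-tnp_1\right|
\le3t^2np_1+2L+d
\le4t^2np_1,
\]
where the last step uses $t^2np_1\ge t^2n/d\ge d+2L$.
So $\hat p$ has relative error at most $4t=\varepsilon/2$, and hence $|\widehat S-\mathrm{S}_\infty(\rho)|\le\varepsilon$.
\end{proof}

\subsection{Lower Bounds}\label{sec:qlower}

\begin{theorem}\label{thm:qlower}
Let $2\varepsilon<\log d$ and $\delta<1/2$.
If an estimator with $m$ copies is $(\varepsilon,\delta)$-accurate on every state on $\mathbb{C}^d$, then
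\[
m\ge\frac{(1-2\delta)^2}{400}\cdot\frac{(d-1)\max\{d-1,\ \log(d/\delta)\}}{\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:overlap} allows arbitrary measurements, so the proof of Theorem~\ref{thm:clower} already gives the second term of the maximum.
For the first term, by \eqref{eq:spike} it suffices to show $m\gamma^2\ge c$.
We may assume $m\gamma^2<1$.

Take $\mu$ to be the Haar measure, so that $\ovl$ is distributed as $q_1$.
For $s\in[0,1]$, the set $\{q\in\Delta:q_1\ge s\}$ equals $s\mathbf{e}_1+(1-s)\Delta$, and so it has measure $(1-s)^{d-1}\le e^{-(d-1)s}$.
Thus $(d-1)\ovl$ is stochastically dominated by an exponential variable $X$ of mean $1$.
Proposition~\ref{prop:overlap} yields
\[
1+\frac c\delta\le\E[e^{m\gamma^2X}]=\frac1{1-m\gamma^2}.
\]
Therefore $m\gamma^2\ge c/(c+\delta)\ge c$, because $c\le1-2\delta$.
\end{proof}

Theorems~\ref{thm:qupper} and~\ref{thm:qlower} together give Theorem~\ref{thm:quantum}.

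\end{document}
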